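# How Many Network Calls Does Recursive Rounding Need for Partial MaxSAT?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive rounding, the decoder of the U-SAT framework, fixes the variables on which a neural network is confident, simplifies the formula, and calls the network again. This paper asks what $r$ calls can achieve when the network is permutation equivariant but otherwise unrestricted. For weighted MaxSAT, confidence thresholds alone give approximation ratio exactly $3/4$ for every $r$. If the decoder also guesses a random fraction of the unconfident variables, the ratio rises to at least $1-1/(2r+2)$, regardless of instance size and clause length. No equivariant decoder exceeds $1-1/(4r)$, and a network that sees the order of earlier assignments attains this ratio with one more call. With hard clauses allowed, $r$ calls return an exact optimum on $n$ variables with probability at least $\exp(-(1/4+o(1))\,n/r)$ as $r\to\infty$. This constant $1/4$ is also optimal.

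## 1 Introduction

End-to-end solvers for combinatorial optimization usually output one probability per variable, and a decoder turns these probabilities into a solution. Sampling all variables at once costs one network call but ignores their dependence. Assigning them one at a time costs $n$ calls.

The U-SAT framework of Ye, Chen, Gao and Wen [1] takes an intermediate route for Partial MaxSAT (PMS). It assigns every variable whose confidence exceeds a threshold, applies unit propagation, and feeds the simplified formula back to the network. The analysis in [1] covers the loss and the training process, but not this recursion. In this paper, we ask how much each additional call can improve the solution.

Earlier work related to this question falls into two categories. The first concerns the expressive power of neural solvers. Yan et al. [2] observed that simultaneous prediction fails on $x\oplus y$, because an equivariant network treats the two variables alike. Pellizzoni and Weber [3] showed for graph coloring that one call per vertex removes this obstacle, given a sufficiently expressive network. Peltonen and Wattenhofer [4] proved further limitations for Weisfeiler–Leman-bounded networks, and Ahn, Seo and Shin [5] trained networks to defer some decisions. These works do not determine the trade-off between one call and $n$ calls.

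The second category concerns parallel search and sampling with an oracle. The algorithms in [6, 7] query many hypothetical states per round, whereas recursive rounding evaluates one formula per round and cannot revise earlier rounds. Bounds for parallel unmasking [8] give Kullback–Leibler error $O(n/r)$ from exact conditional marginals. This already implies success probability $\exp(-O(n/r))$. We obtain the sharp constant in the exponent from a weaker oracle, as well as approximation ratios independent of $n$.

**Contributions.** We establish the following results.

- **The number of calls for MaxSAT.** Thresholding alone never beats $3/4$. Ratio $1-\eta$ requires at least $\lceil 1/(4\eta)\rceil$ calls. One more call suffices if the network sees the order of earlier assignments, and at most twice as many suffice if it sees only the simplified formula.
- **A guarantee for imperfect networks.** For any network, the loss of our decoder is at most $\mathrm{OPT}/(2r+2)$ plus a sum of prediction errors on the formulas it actually receives.
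- **The cost of hard clauses.** We determine the optimal exponent for finding an exact optimum. Feasibility alone can require $\Omega(n)$ calls. For encodings such as maximum clique, $O(\eta^{-1}\log(n/\eta))$ calls give ratio $1-\eta$.

## 2 Preliminaries

A PMS instance $\mathcal P$ has $n$ variables, hard clauses, and soft clauses $C$ with weights $w_C>0$. A clause is a nonempty set of literals on distinct variables. A *MaxSAT instance* has no hard clauses.

**Assumption 1.** *The hard clauses are satisfiable.*

We identify a partial assignment $\rho$ with its set of true literals, and write $\mathrm{sat}_{\mathcal P}(\rho)$ for the weight of the soft clauses it satisfies. Let $\mathrm{OPT}(\mathcal P)$ be the optimal value and $\mathcal X^*(\mathcal P)$ the set of optimal solutions. The *backbone* $B(\mathcal P)$ is the set of literals true in every optimal solution.

The simplified instance $\mathcal P|\rho$ is obtained by deleting the assigned variables, the satisfied clauses, the false literals, and any soft clause that becomes empty. If it is feasible, the *loss* of $\rho$ is

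$$\ell_{\mathcal P}(\rho)=\mathrm{OPT}(\mathcal P)-\mathrm{sat}_{\mathcal P}(\rho)-\mathrm{OPT}(\mathcal P|\rho)\ge 0 .$$

Losses add along a sequence of assignments:

$$\ell_{\mathcal P}(\rho\cup\rho')=\ell_{\mathcal P}(\rho)+\ell_{\mathcal P|\rho}(\rho'). \tag{1}$$

For a MaxSAT instance, with $a$ ranging over all literals, we define

$$G(\mathcal P)=\sum_a \ell_{\mathcal P}(a)=\sum_{a\in B(\mathcal P)}\ell_{\mathcal P}(\neg a),\qquad \Lambda(\mathcal P)=\sum_a\mathrm{sat}_{\mathcal P}(a)=\sum_C w_C|C| .$$

## 3 Methodology

In this section, we define a class of decoders modeled on [1] and describe the decoder used in our positive results.

### 3.1 Decoder model

An *$r$-call decoder* works as follows. At call $j<r$, a network gives each unassigned variable a distribution on {true, false, defer}, and the variables draw from these distributions independently. The proposed literals are processed in uniformly random order, each followed by unit propagation on the hard clauses. A proposal is skipped if its variable is already assigned, and retracted if it causes a conflict. At call $r$, deferral is forbidden and the drawn values are assigned directly.

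The network may be any function of $j$, a shared random seed, and its input, provided it commutes with renaming the variables. We distinguish three types of decoder.

- In a **residual decoder**, the input is the current simplified instance, as in [1].
- In a **trail decoder**, the input is the original instance and the ordered list of literals assigned so far. This includes every residual decoder.
- A **threshold decoder** is a decoder whose distributions before the last call are point masses. The confidence rule of [1] has this form.

U-SAT finishes with local search on the variables sampled last. We treat that step in Section 5.

### 3.2 Recursive rounding with random guesses

Algorithm 1 adds random guesses to threshold rounding. For a U-SAT network, $A_j$ would be the set of literals with probability above the threshold.

**Algorithm 1** Recursive rounding with random guesses

> **Input:** An instance, a network, and guessing rates $\varepsilon_1,\dots,\varepsilon_{r-1}$. Set $\varepsilon_r=1$.
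>
> **For** $j=1,\dots,r$:
> 1. Let $\mathcal P_j$ be the current simplified instance. Obtain from the network a partial assignment $A_j$ of confident literals.
> 2. Select each other unassigned variable independently with probability $\varepsilon_j$, and guess a uniformly random value for it.
> 3. Process $A_j$ and the guesses as in Section 3.1.

The *backbone network* returns $A_j=B(\mathcal P_j)$.

The *trail network* starts from $\mathcal X^*(\mathcal P)$ and reads the assigned literals in order. If some surviving solution contains the current literal, it discards the solutions that do not. Otherwise it ignores the literal. It returns the literals on unassigned variables that all survivors share. Both networks are equivariant.

## 4 Theoretical analysis

In this section, we state the guarantees for MaxSAT, for imperfect networks, and for hard clauses. The proofs are in the appendix.

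### 4.1 Approximation ratio

Let $\alpha_r^{\rm thr}$, $\alpha_r^{\rm res}$ and $\alpha_r^{\rm tr}$ be the best worst-case expected approximation ratios on MaxSAT of $r$-call threshold, residual and trail decoders, respectively.

**Theorem 1.** *For every $r\ge1$, we have $\alpha_r^{\rm thr}=3/4$ and*

$$1-\frac1{2r+2}\ \le\ \alpha_r^{\rm res}\ \le\ \alpha_r^{\rm tr}\ \le\ 1-\frac1{4r}\ \le\ \alpha_{r+1}^{\rm tr}.$$

For example, ratio $0.99$ requires 25 calls. On instances of any size, a trail decoder achieves it with 26 calls and a residual decoder with 49.

Both positive bounds use the following inequality. Let $R_t$ assign each variable a uniformly random value, independently with probability $t$.

**Lemma 1.** *Every MaxSAT instance satisfies $G(\mathcal P)+\Lambda(\mathcal P)\ge2\,\mathrm{OPT}(\mathcal P)$. Consequently,*

$$\mathbb E\,\mathrm{OPT}(\mathcal P|R_t)\le(1-t)\,\mathrm{OPT}(\mathcal P).$$

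The first inequality is immediate without unit clauses, but simplification keeps creating them. Our proof adapts the persistency argument for bisubmodular relaxations [9].

### 4.2 Imperfect networks

Run Algorithm 1 on a MaxSAT instance with independent rates satisfying

$$\Pr(\varepsilon_j>t)=(1-t)^{r-j+1}\qquad(j<r).$$

At the last call, let the network choose the product distribution of the guesses.

There are three kinds of prediction error. The loss from the confident literals is $\ell_{\mathcal P_j}(A_j)$. The missed backbone literals have total cost

$$\mu_j=\sum_{a\in B(\mathcal P_j)\setminus A_j}\ell_{\mathcal P_j}(\neg a).$$

Finally, let $\gamma\ge0$ be the amount, if any, by which the conditional expected loss of the last guesses exceeds $\mathrm{OPT}(\mathcal P_r|A_r)/4$.

**Theorem 2.** *For every network, the output $y$ satisfies*

$$\mathbb E\,\ell_{\mathcal P}(y)\le\frac{\mathrm{OPT}(\mathcal P)}{2r+2}+\mathbb E\Big[\gamma+\sum_{j=1}^r\ell_{\mathcal P_j}(A_j)+\sum_{j=2}^r\frac{\mu_j}{2(r-j+2)}\Big].$$

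*All error terms vanish for the backbone network with a suitable equivariant final distribution.*

### 4.3 Hard clauses

**Theorem 3.** *Under Assumption 1, for $r\ge36$, there is a distribution of guessing rates, depending only on $r$, with which the backbone network returns an optimal solution with probability at least*

$$\exp\Big(-\big(1+O(r^{-1/2})\big)\frac n{4r}\Big).$$

*The implied constant is absolute. For every even $n$, there is an instance on which every $r$-call decoder returns an optimum with probability at most $\exp(-n/(4r))$.*

Thus the simplified formula alone suffices for the optimal exponent. The proof follows the random-order and Jensen argument of Paturi, Pudlák and Zane [10]. It also uses a leave-one-out step similar to that of the isolation lemma [11].

**Theorem 4.** *Suppose all literals in hard clauses are negative, or all are positive. For $0<\eta<1$, a residual decoder achieves ratio $1-\eta$ with*

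$$r=1+\big\lceil(1+2/\eta)\ln(2n/\eta)\big\rceil$$

*calls.*

This covers the standard encodings of clique, independent set and dominating set. For dominating set, the ratio refers to the PMS objective, which counts the vertices left out.

## 5 Extremal instances

Our impossibility results use disjoint copies of two satisfiable formulas.

**The pair.** This is the example of [2], with unit-weight soft clauses $x\vee y$ and $\neg x\vee\neg y$. It gives the upper bounds in Theorems 1 and 3.

**The parity block.** Local search repairs a pair, so we also give a more robust example. Put $z=(x_1,x_2,x_3,\neg y_1,\neg y_2,\neg y_3)$. For each four coordinates of $z$, include the eight clauses expressing even parity, for a total of 120 clauses.

If $z$ has $0,1,\dots,6$ true coordinates, the numbers of violated clauses are $0,10,8,6,8,10,0$. Hence the solutions are the two constant vectors, and vectors with three true coordinates are strict local minima.

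**Theorem 5.** *Let an $r$-call decoder be followed by local search that flips one variable sampled at the last call whenever this reduces the number of violated clauses. On $n/6$ parity blocks of hard clauses, its output is feasible with probability at most $\exp(-n/(24r))$. On parity blocks of unit-weight soft clauses, its ratio is at most $1-1/(80r)$, even if it also propagates soft unit clauses.*

Local search therefore does not change the orders $1/r$ and $n/r$.

## 6 Conclusion

This paper studies the value of repeated network calls in recursive rounding. In the worst case, repetition helps only if the decoder also makes random decisions. With such guesses, the number of calls needed for MaxSAT depends only on the accuracy, and we determine it up to one call for trail decoders. General hard clauses require linearly many calls.

The main limitation is that the ideal networks solve NP-hard problems. Our results describe the decoder and are not polynomial-time approximation algorithms. Theorem 2 applies to trained networks, but we have not measured their errors. The impossibility results rely on equivariance without per-variable random features, since an unrestricted network with such features can select an optimum in one call. We leave open the factor of two for residual decoders in Theorem 1, and whether the logarithm in Theorem 4 is necessary.

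## A Proof of Lemma 1

### A.1 A relaxation on partial assignments

If $\rho$ leaves $u$ variables of $C$ unassigned, define

$$\psi_C(\rho)=\begin{cases}\min\{0,\,1-u/2\},&\rho\text{ satisfies }C,\\ 1-u/2,&\text{otherwise.}\end{cases}$$

Let $\Psi=\sum_Cw_C\psi_C$ and $W=\sum_Cw_C$. Then $\Psi(\emptyset)=W-\Lambda/2$, and $\Psi(x)=W-\mathrm{sat}(x)$ for complete assignments $x$.

Assigning one more variable of $C$ changes $\psi_C$ as follows.

| Case | $u=1$ | $u=2$ | $u\ge3$ |
|---|---|---|---|
| $C$ not yet satisfied, literal set true | $-1/2$ | $0$ | $1/2$ |
| $C$ not yet satisfied, literal set false | $1/2$ | $1/2$ | $1/2$ |
| $C$ already satisfied | $0$ | $0$ | $1/2$ |

Assigning other variables of $C$ beforehand decreases $u$ and either keeps the row or moves to the last row. This never increases the entry. Hence $\Psi$ is submodular on the subsets of any fixed assignment.

For complete assignments $x,x'$, we also have

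$$\Psi(x)+\Psi(x')\ge2\Psi(x\cap x'). \tag{2}$$

Indeed, $\psi_C(x)$ and $\psi_C(x')$ are nonnegative, and $\psi_C(x\cap x')$ is positive only if $x\cap x'$ does not satisfy $C$ and $u\le1$. If $u=0$, both assignments violate $C$. If $u=1$, exactly one does.

Let $\rho$ minimize $\Psi$ over all partial assignments, and put $D(I)=\Psi(I)-\Psi(\rho)\ge0$ for $I\subseteq\rho$. For $a\in\rho$, let $x$ be a best complete assignment containing $\neg a$, and let $x'$ be $x$ overwritten by $\rho$. Set $\sigma=x\cap x'$ and $I_a=x\cap\rho$. Then $\sigma\cup\rho=x'$ and $\sigma\cap\rho=I_a$. By (2) and submodularity,

$$\ell_{\mathcal P}(\neg a)\ge\Psi(x)-\Psi(x')\ge2\big(\Psi(\sigma)-\Psi(x')\big)\ge2D(I_a).$$

Submodularity and $D\ge0$ give $D(I\cap J)\le D(I)+D(J)$. Since $a\notin I_a$, the sets $I_a$ have empty intersection. Thus $D(\emptyset)\le G/2$, which also holds trivially if $\rho=\emptyset$. Therefore

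$$W-\Lambda/2=\Psi(\emptyset)\le\Psi(\rho)+G/2\le W-\mathrm{OPT}+G/2 .$$

This proves the first inequality.

### A.2 Random restrictions

For any function $\varphi$ of partial assignments and $t<1$, differentiating the product measure gives

$$\frac d{dt}\mathbb E\,\varphi(R_t)=\frac1{2(1-t)}\,\mathbb E\sum_a\big[\varphi(R_t\cup\{a\})-\varphi(R_t)\big], \tag{3}$$

where $a$ ranges over the literals on unassigned variables. For $g(t)=\mathbb E\,\mathrm{OPT}(\mathcal P|R_t)$, this yields

$$g'(t)=-\frac{\mathbb E\,[G(\mathcal P|R_t)+\Lambda(\mathcal P|R_t)]}{2(1-t)}\le-\frac{g(t)}{1-t}.$$

So $g(t)/(1-t)$ is nonincreasing. ∎

## B Proof of Theorem 2

**Lemma 2.** *Let $x$ be optimal and $A\subseteq B(\mathcal P)$. If flipping any one literal of $A$ in $x$ preserves feasibility, then $\sum_{a\in A}\ell_{\mathcal P}(\neg a)\le\mathrm{sat}_{\mathcal P}(A)$.*

*Proof.* Flipping $a$ loses only clauses whose unique true literal under $x$ is $a$. These sets of clauses are disjoint, and $A$ satisfies all of them. ∎

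Write $\mathcal Q_j=\mathcal P_j|A_j$. Lemma 2, applied to $A_j\cap B(\mathcal P_j)$, gives

$$G(\mathcal P_j)\le\mu_j+\mathrm{sat}_{\mathcal P_j}(A_j)\le\mu_j+\mathrm{OPT}(\mathcal P_j)-\mathrm{OPT}(\mathcal Q_j). \tag{4}$$

Fix $j<r$ and put $k=r-j+1$. We have $\mathcal P_{j+1}=\mathcal Q_j|R_{\varepsilon_j}$, where $\varepsilon_j$ is drawn independently of $\mathcal Q_j$ with density $k(1-t)^{k-1}$. By (1) and (3), the expected loss $L_j$ of the guesses at call $j$ is

$$L_j=\int_0^1\frac{\mathbb E\,G(\mathcal Q_j|R_t)}{2(1-t)}\,(1-t)^k\,dt=\frac{\mathbb E\,G(\mathcal P_{j+1})}{2k}. \tag{5}$$

Lemma 1 gives $\mathbb E\,\mathrm{OPT}(\mathcal P_{j+1})\le\frac k{k+1}\mathbb E\,\mathrm{OPT}(\mathcal Q_j)$. Define

$$\Phi_j=\frac{\mathbb E\,\mathrm{OPT}(\mathcal Q_j)}{2(r-j+2)}.$$

Combining this bound with (4) and (5), we obtain

$$L_j\le\Phi_j-\Phi_{j+1}+\frac{\mathbb E\,\mu_{j+1}}{2k}.$$

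The last guesses lose at most $\Phi_r+\mathbb E\gamma$ in expectation, and $\Phi_1\le\mathrm{OPT}(\mathcal P)/(2r+2)$. Summing by (1) proves the inequality.

For the backbone network, $\mu_j=\ell_{\mathcal P_j}(A_j)=0$. To obtain $\gamma=0$, we use the rounding of Goemans and Williamson [12]. Let $p_a$ be the fraction of optimal solutions of $\mathcal Q_r$ containing $a$, and set $a$ true with probability $1/4+p_a/2$.

Consider a clause $C$ of length $m$, and let $z=\min\{1,\sum_{a\in C}p_a\}$. By the AM–GM inequality, $C$ is violated with probability at most $(3/4-z/(2m))^m$. This function is convex in $z$ and at most $1$ at $z=0$. It is at most $1/4$ at $z=1$: check $m\le4$ directly, and use $(3/4)^5<1/4$ otherwise. Hence $C$ is satisfied with probability at least $3z/4$. Since $z$ is at least the fraction of optimal solutions satisfying $C$, we have $\gamma=0$. ∎

This proves $\alpha^{\rm res}_r\ge1-1/(2r+2)$. Deferring everything to the last call proves $\alpha_r^{\rm thr}\ge3/4$.

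## C Analysis of the trail decoder

### C.1 A sequential process

The process in this subsection is defined for any instance satisfying Assumption 1. Give each variable $v$ an independent uniform time $T_v\in(0,1)$ and an independent uniform literal $s_v\in\{v,\neg v\}$. Start with $S(0)=\mathcal X^*(\mathcal P)$. At time $T_v$, keep only the solutions containing $s_v$, unless there are none, in which case do nothing.

Let $S(t)$ be the set after time $t$, and let $B(t)$ be the set of literals common to its members. Let $\tau_v$ be the first time at which $B(t)$ assigns $v$. Then $\tau_v\le T_v$, so $S(1)$ consists of one optimal solution $x^*$.

Call $v$ *free* if $\tau_v=T_v$, and *forced* otherwise. The set $S$ changes only at the times of free variables. Thus $S(t)$ consists of the optimal solutions containing $s_v$ for every free $v$ with $T_v\le t$. This implies the following property.

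**Property 1.** *If $\rho\subseteq B(t)$ contains $s_v$ for every free $v$ with $T_v\le t$, then the optimal solutions of $\mathcal P|\rho$ are the restrictions of the members of $S(t)$.*

Let $\mathcal H$ be the list of triples $(v,T_v,s_v)$ over the free variables. It determines $S(\cdot)$, $x^*$ and every $\tau_v$. By induction along time, a possible list occurs exactly when the listed variables have the listed times and literals, and every other variable has $T_v>\tau_v$. These are separate conditions on independent coordinates. Hence, given $\mathcal H$, the pairs $(T_v,s_v)$ of the forced variables are independent and uniform on $(\tau_v,1)\times\{v,\neg v\}$.

A *schedule* is a random sequence $0=t_0<t_1<\dots<t_r=1$, independent of the process. It defines the rates $\varepsilon_j=(t_j-t_{j-1})/(1-t_{j-1})$. Put

$$\tau^+=\min\{t_j:t_j\ge\tau\},\qquad\lambda(\tau)=\frac{\tau^+-\tau}{1-\tau}.$$

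Call a forced variable *spoiled* if $T_v\le\tau_v^+$ and $s_v\notin x^*$. The conditional distribution above gives the next lemma.

**Lemma 3.** *Given $\mathcal H$ and the schedule, the forced variables are spoiled independently, with probabilities $\lambda(\tau_v)/2$.*

The *shifted grid* of spacing $h=1/N$ has interior points $(i+\theta)h$ for $0\le i<N$, with $\theta$ uniform on $(0,1)$. It uses $N+1$ calls. For each fixed $\tau$,

$$\tau^+-\tau\le h,\qquad\mathbb E[\tau^+-\tau]\le h/2. \tag{6}$$

### C.2 Coupling with the decoder

Now let $\mathcal P$ be a MaxSAT instance, and run Algorithm 1 with the trail network. We maintain the following invariant before call $j$: the network's survivors are $S(t_{j-1})$, and every assigned variable has $\tau_v\le t_{j-1}$.

Under this invariant, the variables eligible for guessing are exactly those with $\tau_v>t_{j-1}$. Given the past, their times are independent and uniform on $(t_{j-1},1)$. We may therefore guess $s_v$ for those with $T_v\le t_j$, order these guesses by time, and insert the literals of $A_j$ at random positions. This has the distribution required by Algorithm 1.

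The literals of $A_j$ and the omitted steps of the process concern variables constant on $S(t_{j-1})$. They do not change the survivors, so the invariant persists.

A variable receives a value different from $x^*$ only if $t_{j-1}<\tau_v<T_v\le t_j$ for some $j$ and $s_v\notin x^*$. Thus the output $y$ agrees with $x^*$ on every unspoiled variable.

### C.3 Bounding the loss

Use the shifted grid. For a clause $C$ satisfied by $x^*$, let $\tau_C$ be the first time at which $B(t)$ satisfies it. If $\tau_C=0$, then $y$ satisfies $C$.

If $\tau_C>0$, call $C$ *hit* when $\tau_C=T_v$ for a free variable $v$ with $s_v\in C$, and *exposed* otherwise. The output satisfies every hit clause. An exposed clause contains a literal of $x^*$ on a forced variable with $\tau_v=\tau_C$. Choose one such variable as a function of $\mathcal H$. The clause is lost only if this variable is spoiled. By Lemma 3 and (6),

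$$\mathbb E\,\ell_{\mathcal P}(y)\le\frac h4\,\mathbb E\sum_{C\text{ exposed}}\frac{w_C}{1-\tau_C}. \tag{7}$$

Let $V(t)=\mathrm{OPT}(\mathcal P|B(t))$. By Property 1, $V(t)$ is the weight of the clauses satisfied by $x^*$ with $\tau_C>t$. For $b<1$, summing the identity $\frac1{1-\min(\tau_C,b)}=1+\int_0^{\min(\tau_C,b)}\frac{dt}{(1-t)^2}$ with weights $w_C$ gives

$$\sum_{0<\tau_C\le b}\frac{w_C}{1-\tau_C}+\frac{V(b)}{1-b}=V(0)+\int_0^b\frac{V(t)}{(1-t)^2}\,dt. \tag{8}$$

Given the process up to time $t$, each literal of $\mathcal P|B(t)$ is drawn at rate $1/(2(1-t))$. Drawing $a$ hits clauses of total weight $\mathrm{sat}_{\mathcal P|B(t)}(a)$.

By Property 1, $\mathcal P|B(t)$ has empty backbone, so Lemma 1 gives $\Lambda(\mathcal P|B(t))\ge2V(t)$. Hence

$$\mathbb E\sum_{C\text{ hit},\ \tau_C\le b}\frac{w_C}{1-\tau_C}=\mathbb E\int_0^b\frac{\Lambda(\mathcal P|B(t))}{2(1-t)^2}\,dt\ge\mathbb E\int_0^b\frac{V(t)}{(1-t)^2}\,dt .$$

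Subtract this from the expectation of (8), and let $b\uparrow1$. The expected sum in (7) is then at most $V(0)\le\mathrm{OPT}(\mathcal P)$. Thus $\alpha_{N+1}^{\rm tr}\ge1-1/(4N)$. ∎

## D Positive results with hard clauses

### D.1 The lower bound in Theorem 3

Run Algorithm 1 with the backbone network, coupled to the process as in C.2 until a spoiled variable is guessed. We claim that, until then, the assignment $\rho$ before call $j$ satisfies the hypothesis of Property 1 at time $t_{j-1}$.

If the claim holds before call $j$, then $A_j=B(t_{j-1})\setminus\rho$, so the coupling applies to this call. Every unspoiled guess $s_v$ lies in $B(T_v)$. Unit propagation from a subset of $B(t)$ produces only literals of $B(t)$ and no conflict, because every member of $S(t)$ is feasible. Each free variable is therefore unassigned when its turn comes, and its guess is retained. This proves the claim.

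Consequently, the decoder returns $x^*$ whenever no variable is spoiled.

Let $\tau_v'$ be the time at which $v$ becomes constant in the process that skips the step of $v$, with $\tau'_v=1$ if this never happens. It is independent of $T_v$. The variable is forced exactly when $\tau'_v<T_v$, and then $\tau_v=\tau'_v$. Therefore

$$\mathbb E\Big[\frac{\mathbf 1\{v\text{ forced}\}}{1-\tau_v}\Big]\le1 .$$

By Lemma 3 and Jensen's inequality, the success probability is at least $e^{-\kappa n}$, where

$$\kappa=\sup_{0\le\tau<1}\mathbb E\Big[-(1-\tau)\ln\Big(1-\frac{\lambda(\tau)}2\Big)\Big]\le\sup_{0\le\tau<1}\mathbb E\Big[\frac{\tau^+-\tau}{2-\lambda(\tau)}\Big].$$

Take $K=\lfloor\sqrt r\rfloor$, $N=r-1-4K>K$ and $h=1/N$. Use the shifted grid together with the points $1-ih/4$ for $1\le i\le4K$. This schedule has $r$ calls and still satisfies (6).

If $1-\tau\ge Kh$, then $\lambda(\tau)\le1/K$, and the last expectation is at most $h/(4-2/K)$. Otherwise $\tau^+-\tau\le h/4$, and the expectation is at most $h/4$. Thus $\kappa\le(1+O(r^{-1/2}))/(4r)$. ∎

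### D.2 Proof of Theorem 4

By symmetry, assume all hard literals are negative. Use the backbone network, always guess false, and take independent rates with $\Pr(\varepsilon_j>t)=(1-t)^k$ for $j<r$, where $k=2/\eta$.

False guesses preserve feasibility. A literal derived by unit propagation follows from the true variables of $A_j$ alone, so it already belongs to the backbone $A_j$. Propagation therefore adds nothing.

Since guesses take only one value, the analogue of (3) has factor $1/(1-t)$ and sums over negative literals. The calculation in (5), followed by Lemma 2 for the positive backbone literals, gives

$$L_j=\frac1k\,\mathbb E\sum_v\ell_{\mathcal P_{j+1}}(\neg v)\le\frac1k\,\mathbb E\,\mathrm{sat}_{\mathcal P_{j+1}}(A_{j+1}).$$

Different calls satisfy disjoint sets of clauses, and the output is feasible. Hence $\sum_{j<r}L_j\le\mathrm{OPT}(\mathcal P)/k$.

The last call loses at most $\mathrm{OPT}(\mathcal P)$, and loses nothing if no variable remains. Some variable remains with probability at most

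$$n\Big(\frac k{k+1}\Big)^{r-1}\le ne^{-(r-1)/(k+1)}\le\eta/2 .$$

The total expected loss is at most $\eta\,\mathrm{OPT}(\mathcal P)$. ∎

## E Impossibility results

Both formulas of Section 5 have a variable-transitive automorphism group. For the parity block, we may permute the $x_i$, permute the $y_i$, or exchange the two triples. The exchange permutes and complements $z$, which preserves the constraints.

Take disjoint copies of either formula. Call a copy *untouched* if none of its variables has received a proposal. Its automorphisms fix the trail, so the network gives all its variables the same distribution. Call a copy *ruined* once the output is bound to violate one of its clauses.

We claim that an untouched copy is ruined with probability at least $c$ in each of two situations: conditionally on receiving at least two proposals at a call $j<r$, and at the last call. Here $c=1/2$ for the pair without local search, and $c=1/4$ for the parity block with local search. Let $q$ be the probability that a proposed value is true.

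- **The pair.** In both situations, its values coincide with probability $q^2+(1-q)^2\ge1/2$.
- **The parity block, $j<r$.** The first two proposals fall on a uniformly random pair of variables. Both are accepted without propagation, since every clause has four literals. They give unequal coordinates of $z$ with probability
$$\tfrac25\cdot2q(1-q)+\tfrac35\big(q^2+(1-q)^2\big)\ge\tfrac12 .$$
Local search cannot change these variables.
- **The parity block, last call.** The numbers of true $x_i$ and true $y_i$ are independent and identically distributed on four values. They agree with probability at least $1/4$. In that case $z$ has three true coordinates and is a strict local minimum.

**Lemma 4.** *With $k$ calls remaining, any $M$ specified untouched copies all avoid ruin with probability at most $(1-c/k)^M$.*

*Proof.* Given the past and the seed, the proposals and their relative orders within different copies are independent. The case $k=1$ follows from the claim.

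Let $k>1$. For one copy, let $b$ be the probability that a fixed half of its variables receives at least one proposal. The copy stays untouched with probability $(1-b)^2$. It receives at least two proposals with probability at least $b^2$, and so is ruined with probability at least $cb^2$.

Apply the induction hypothesis to the copies that stay untouched, and use independence. The required probability is at most a product of $M$ factors, each bounded by

$$1-c\Big(b^2+\frac{(1-b)^2}{k-1}\Big)\le1-\frac ck .$$

The last step is the Cauchy–Schwarz inequality. ∎

A single pair thus loses one of its two clauses with probability at least $1/(2r)$, so $\alpha_r^{\rm tr}\le1-1/(4r)$. A threshold decoder assigns both variables at the same call, so $\alpha_r^{\rm thr}\le3/4$. Together with Appendices B and C, this proves Theorem 1.

On $n/2$ pairs, the success probability is at most $(1-1/(2r))^{n/2}\le e^{-n/(4r)}$. This completes Theorem 3.

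Finally, $n/6$ parity blocks all avoid ruin with probability at most $e^{-n/(24r)}$. Each block is ruined with probability at least $1/(4r)$, and then loses at least 6 of its 120 clauses. This proves Theorem 5. ∎
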